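# Complete cases from block-missing data in ultrahigh dimension: the exact conversion rate for sparse Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imputation for multimodality data aims at one completed data set on which any later analysis can be run. We study this aim in its strongest form when the number of variables $p$ may far exceed the number of subjects $n$. The data are centered Gaussian with a sparse, well-conditioned precision matrix. Blocks are missing completely at random in a bounded number of patterns, and every pair of variables is observed together in a fixed fraction of the subjects. No complete case is required.

Suppose that the degree of the graph and $\log p$ are at most a small power of $n$, and that each edge is either on a known sparse candidate list or strong enough to be detected. We convert the data into $(1-\varepsilon)N$ complete rows whose total variation distance from a real sample is smaller than every power of $1/(np)$. Here $N$ is the smallest ratio of the observed Fisher information to that of one complete case, and $(1+\varepsilon)N$ rows are unattainable.

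A condition on the edges is necessary. If weak unlisted edges are allowed and every modality has many more than $n$ variables, no procedure can increase the number of complete cases by a fixed factor, or create one from none.

**KEYWORDS:** block-wise missingness, comparison of experiments, Gaussian graphical model, missing information, synthetic data

## 1 | INTRODUCTION

Studies that combine imaging, fluid and genomic measurements often have few or no subjects with every modality. He, Feng and Song (2023) treat this problem under a sparse precision matrix, with $\log p$ growing like a power of the sample size. They draw a complete Gaussian pseudo-sample from the available-case covariance, estimate the precision matrix from it, and impute conditional means before fitting a generalized linear model (GLM). Their imputation does not depend on the later analysis. This suggests a basic question: in this regime, can incomplete data be converted once into complete data that are valid for every analysis, and how many rows can be obtained?

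Existing guarantees concern particular targets. These include precision matrices (Städler & Bühlmann, 2012; Loh & Wainwright, 2012), regression coefficients (Chandrasekher et al., 2020; Yu et al., 2020; Xue & Qu, 2021; Risebrow & Berrett, 2026), and low-dimensional functionals when complete cases exist (Berrett, 2024; Xu et al., 2025).

Validity for every analysis is a comparison of experiments (Le Cam, 1986). For fixed $p$, local asymptotic normality reduces it to a comparison of Fisher information. That reduction is unavailable here, since even a complete-data sample covariance is close to Gaussian in total variation only when $n\gg p^3$ (Bubeck et al., 2016). The closest high-dimensional results that we know concern complete data. Bresler and Harbuzova (2025) transform sparse spiked covariance samples into spiked Wigner matrices when $n\gg p$. Axelrod et al. (2022) show that a Gaussian sample with unrestricted covariance can be enlarged by only order $n/p$ rows.

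This study makes three contributions, under the Gaussian, sparsity and overlap conditions of Section 3. First, when the edges are listed or detectable, we construct a conversion that allows $p$ to be exponential in a small power of $n$. The graph is restricted only through its degree. Second, we show that the number of rows produced is optimal, including the leading constant. Third, we show that sparsity alone does not suffice, and that our threshold for unlisted edges has the right order $n^{-1/2}$ up to degree and logarithmic factors.

Several ingredients have precedents. Splitting a Gaussian observation into independent copies is the cloning used by Brennan et al. (2018). Extracting information by gradually adding noise is related to de Bruijn's identity (Stam, 1959) and to diffusion samplers (Sohl-Dickstein et al., 2015). Sampling from a function of an unknown parameter is in the spirit of Bernoulli factories (Keane & O'Brien, 1994). The word *catalyst* is borrowed from Jonathan and Plenio (1999).

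Section 2 describes the method, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 | MOTIVATION AND METHODOLOGY

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise norms. Put $L=\lceil\log^2(np)\rceil$. A quantity is *negligible* if it is $O((np)^{-a})$ for every fixed $a$, uniformly over the models considered. An event is *overwhelming* if its complement has negligible probability.

### 2.1 | Background and problem setup

There are $n$ independent vectors with law $\mathcal N(0,\Sigma)$, and $\Theta=\Sigma^{-1}$ is unknown. The subjects form $R$ fixed groups. For the $n_r$ subjects in group $r$, only the coordinates in $o(r)$ are observed. Let
$$N_{\min}=\min_{j,l}\sum_r n_r\mathbf 1\{j,l\in o(r)\}.$$

A *conversion* is a randomized map from the data to an $m\times p$ matrix. Its error at $\Theta$ is the total variation distance between the law of its output and $\mathcal N(0,\Sigma)^{\otimes m}$. The output need not retain the observed entries.

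Let $\mathcal G_0$ be a known, possibly empty, symmetric set of candidate edges. Put $\mathcal G=\mathcal G_0\cup\operatorname{supp}(\Theta)$, and let $\mathbb S$ be the space of symmetric matrices supported on $\mathcal G$. Define
$$
N(\Theta)=\min_{0\ne D\in\mathbb S}
\frac{\sum_r n_r\big\|\Sigma_{oo}^{-1/2}(\Sigma D\Sigma)_{oo}\Sigma_{oo}^{-1/2}\big\|_F^2}
{\|\Sigma^{1/2}D\Sigma^{1/2}\|_F^2},\qquad o=o(r). \tag{1}
$$
The numerator is twice the Fisher information of the data in direction $D$. The denominator is twice that of one complete case. Thus $1-N(\Theta)/n$ is the largest fraction of missing information (Dempster et al., 1977).

If the eigenvalues of $\Theta$ lie in $[1/\kappa,\kappa]$, comparing both terms with $\|\Sigma D\Sigma\|_F^2$ gives $N(\Theta)\ge\kappa^{-4}N_{\min}$. Also $N(\Theta)\le n$.

When $\mathcal G$ has no edges between modalities, $N(\Theta)$ is the smallest number of subjects observing a modality. In Setting (I) of He et al. (2023), with $\mathcal G_0$ empty, it equals 600, whereas $N_{\min}=400$ and there are 200 complete cases.

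### 2.2 | Gaussian readings of the precision matrix

A fitted model has at least $p$ parameters with errors of order $n^{-1/2}$. For $p\gg n$, we therefore cannot rely on it being close to the truth in total variation. We instead reshape the estimation error until it has a known Gaussian law, and then use it as part of the randomness of the new sample.

Let $\Theta_0\in\mathbb S$ be a pilot estimate, and put $\Sigma_0=\Theta_0^{-1}$ and $\Delta=\Theta-\Theta_0$. Give $\mathbb S$ the Euclidean norm $|D|=\|\Sigma_0^{1/2}D\Sigma_0^{1/2}\|_F$. A *reading of strength $t$* is
$$T=\Delta+t^{-1/2}G,$$
where $G$ is standard Gaussian in $\mathbb S$. We show that a reading of strength slightly above $m/2$ produces $m$ complete rows when $m$ is of order $n$.

### 2.3 | Readings from multi-block missing data

Marginalizing a missing block destroys the sparsity of the precision matrix, so the data do not separate into independent local regressions. We add noise to the observed blocks in small increments and regress each increment on the resulting noisy data. These regressions retain almost all the Fisher information. However, their means are nonlinear in $\Delta$, and their error covariances depend on $\Delta$.

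Both defects can be removed using an auxiliary reading, which we call the catalyst. The catalyst can be much weaker than the reading produced. We may therefore weaken the output by adding noise and use it as the catalyst for a new batch. Adding noise contracts relative entropy, so this iteration approaches a true reading even when it starts from pure noise.

**Algorithm 1.** Conversion of block-missing data

**Input:** the data, $m$, $\varepsilon$, $\mathcal G_0$, and the bounds $k,\kappa$ of Section 3.

1. Estimate $\mathcal G$ and $\Theta_0$ from a small fraction of each group.
2. Initialize $T$ as centered Gaussian noise in $\mathbb S$.
3. Repeat $L$ times: weaken $T$, and update it by Proposition 1 with a fresh fraction $L^{-2}$ of the data.
4. Apply Proposition 1 once more with almost all the remaining data.
5. Generate rows from the final reading as in Section A.4.

**Output:** an $m\times p$ matrix.

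The algorithm uses only linear algebra, Gaussian sampling and convex programs of size polynomial in $np$.

## 3 | THEORETICAL RESULTS

Limits are taken as $n\to\infty$, with $R$ and $\kappa$ fixed.

**Condition 1.** (Spectrum and overlap) The eigenvalues of $\Theta$ lie in $[1/\kappa,\kappa]$, and $N_{\min}\ge n/\kappa$.

Condition 1 permits, for example, three modalities that are observed only in pairs.

**Condition 2.** (Ultrahigh dimensionality) Each row of $\Theta$ and of $\mathcal G_0$ has at most $k$ nonzero entries, and $kL\le n^{c_0}$, where $c_0>0$ is a sufficiently small absolute constant.

No diagonal dominance, incoherence or bound on the growth of graph neighborhoods is imposed.

**Condition 3.** (Listed or detectable edges) Every nonzero off-diagonal entry of $\Theta$ outside $\mathcal G_0$ has modulus at least $kL/\sqrt n$.

Entries in $\mathcal G_0$ may be arbitrarily small or zero.

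**Theorem 1.** *(Conversion) Fix $\varepsilon\in(0,1)$. Under Conditions 1–3, Algorithm 1 has negligible error whenever $m\le(1-\varepsilon)N(\Theta)$.*

Hence every complete-data procedure keeps its level, power, coverage and false discovery rate at sample size $m$, up to a negligible term. The proof also gives a ratio-consistent estimate of $N(\Theta)$.

**Theorem 2.** *(Optimality) Fix $\varepsilon>0$, let Condition 1 hold, and let $m\ge(1+\varepsilon)N(\Theta)$. There is a precision matrix $\Theta'\in\mathbb S$ with $\|\Theta'-\Theta\|_F=O(n^{-1/2})$ such that, for large $n$, every conversion has error at least $c(\varepsilon)>0$ at $\Theta$ or at $\Theta'$.*

**Theorem 3.** *(Weak unlisted edges) Suppose the variables form a fixed number $K$ of modalities, each of size at least $p_{\min}$, and each $o(r)$ is a union of modalities. Let $n_0$ be the number of complete cases. Let $\rho>0$ satisfy $n\rho^2\to0$ and $p_{\min}\rho^2\to\infty$. There is a class of precision matrices such that:*

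*(a) their graphs are forests of degree at most $\log p$, their nonzero off-diagonal entries have modulus $\rho/(1-\rho^2)$, and their eigenvalues tend to one uniformly;*

*(b) for fixed $\varepsilon>0$ and $m\ge\max\{1,(1+\varepsilon)n_0\}$, the maximum error of every conversion over the class tends to one.*

When $p_{\min}/n\to\infty$, the quantity $\sqrt n\rho$ may vanish arbitrarily slowly. The threshold in Condition 3 is then optimal up to the factor $kL$, for classes that allow logarithmic degree.

**Corollary 1.** *(Regression) Suppose a response $y$ is observed for every subject.*

*(a) Let $y=x^\top\beta+e$, with $e\sim\mathcal N(0,\sigma_e^2)$ independent of $x$. Suppose $(x,y)$ satisfies Conditions 1 and 2, and $x$ satisfies Condition 3. Suppose each nonzero $\beta_j$ either belongs to a known set of at most $k$ candidates or satisfies $|\beta_j|\ge\sigma_e^2kL/\sqrt n$. Then Theorems 1 and 2 hold for $(x,y)$, with $\mathcal G$ enlarged by the clique on $y$, the candidates and the support of $\beta$.*

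*(b) Let $x$ satisfy Conditions 1–3, and let $y\mid x$ follow a canonical GLM with known dispersion and bounded variance function. Let $\hat\beta$ be computed from separate subjects. If $m\le(1-\varepsilon)N(\Theta)$ and $m\|\hat\beta-\beta\|^2\to0$ in probability, then $m$ complete pairs $(x,y)$ can be generated with error $o(1)$.*

## 4 | CONCLUSION

Under Conditions 1–3, a block-missing sample can be converted into $(1-o(1))N(\Theta)$ complete cases, and no larger leading constant is possible. With large modalities and weak unlisted edges, the incomplete subjects do not raise the number of obtainable complete cases by any fixed factor, although they may still improve particular estimators.

The results are asymptotic. We have not optimized $c_0$ or studied the algorithm numerically. The exact rate covers Gaussian variables, including a linear response. For other GLM responses, Corollary 1(b) gives only a sufficient size, and we leave the exact rate open.

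## APPENDIX: PROOFS

### A.1 | Conventions and the pilot

Fix a small $\delta>0$, depending on $\varepsilon$. Constants $c,C$ may depend on $R,\kappa,\varepsilon,\delta$. The symbol $\Lambda$ denotes a power of $kL$ with an absolute exponent, which may change between occurrences. It absorbs constants because $L\to\infty$. Only finitely many exponents occur, and we choose $c_0$ so that every $\Lambda\le n^{1/100}$.

All dimensions below are polynomial in $np$. Any such polynomial times $e^{-cL}$ is negligible, and negligible terms are written $\mathrm{negl}$.

**The pilot.** Compute the available-case covariance $\tilde\Sigma$ from a fraction $\delta$ of each group. By Bernstein's inequality, $\|\tilde\Sigma-\Sigma\|_{\max}\le\zeta:=\sqrt{L/n}$ with overwhelming probability. As in Cai et al. (2011), let $\omega_j$ minimize $\|\omega\|_1$ subject to $\|\tilde\Sigma\omega-e_j\|_\infty\le\kappa\sqrt k\,\zeta$.

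The column $\Theta e_j$ is feasible and has $\ell_1$ norm at most $\kappa\sqrt k$. Therefore
$$\|\omega_j-\Theta e_j\|_\infty=\|\Theta(\Sigma\omega_j-e_j)\|_\infty\le2\kappa^2k\zeta .$$
Thresholding at $kL/(2\sqrt n)$ and adjoining $\mathcal G_0$ recovers $\mathcal G$. Let $\Theta_0$ be the symmetrized estimate restricted to $\mathcal G$. Then $\|\Delta\|\le\Lambda/\sqrt n$.

Each squared norm in (1) changes by $o(\|D\|_F^2)$ when $\Theta_0$ replaces $\Theta$. Thus $N_0:=N(\Theta_0)=(1+o(1))N(\Theta)$. In Sections A.1–A.4 we condition on such a pilot.

**Splitting and topping up.** A reading can be *split* into independent readings whose strengths sum to its strength. Indeed, their conditional law given their weighted mean does not involve $\Delta$. To *top up* Gaussian noise of known covariance is to add independent Gaussian noise so as to reach a prescribed larger covariance.

**Sparsity bounds.** The norms $|\cdot|$ and $\|\cdot\|_F$ are equivalent up to constants. With $\langle\cdot,\cdot\rangle$ the Frobenius inner product, this gives
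$$\operatorname{Var}\langle G,A\rangle\le C\sum_{(a,b)\in\mathcal G}A_{ab}^2. \tag{2}$$
If $X$ has at most $n$ rows and $\|X\|_{\max}\le b$, then (2) and Cauchy–Schwarz give, for vectors $w$ and $D\in\mathbb S$,
$$\mathbb E\|XGw\|^2\le Cnkb^2\|w\|^2,\qquad \|XD\|_F^2\le Cnkb^2|D|^2,\qquad \mathbb EG^2\preceq CkI. \tag{3}$$

Let $x_i$ be at most $n$ independent centered Gaussian vectors with covariances $\preceq CI$, and let $A_i$ be fixed with $\|A_i\|\le C$. With overwhelming probability,
$$\Big|\sum_i\big(\|x_i^\top DA_i\|^2-\mathbb E\|x_i^\top DA_i\|^2\big)\Big|\le\Lambda\sqrt n\,|D|^2\quad\text{for all }D\in\mathbb S. \tag{4}$$
To see this, truncate each quadratic form to the event $\|x_i\|_\infty^2\le L$. Its mean changes negligibly, and its operator norm is at most $CkL$. Now apply the matrix Hoeffding bound $2d\exp\{-s^2/(8nb^2)\}$ for $n$ independent centered symmetric $d\times d$ matrices of norm at most $b$ (Tropp, 2012, Theorem 1.3).

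**Divergences.** For $\alpha>1$, put $\mathfrak D_\alpha(P\|Q)=\log\mathbb E_Q(dP/dQ)^\alpha$. It decreases under Markov kernels and adds over products. By Cauchy–Schwarz,
$$2\mathfrak D_\alpha(P\|P'')\le\mathfrak D_{2\alpha}(P\|P')+\mathfrak D_{2\alpha-1}(P'\|P''). \tag{5}$$
For Gaussians with covariance $V$ and mean difference $a$, it equals $\alpha(\alpha-1)\|V^{-1/2}a\|^2/2$. A negligible perturbation of a covariance $V\succeq I/2$ gives a negligible divergence.

Call a closed symmetric convex set $\mathcal K$ *large* if it has overwhelming standard Gaussian measure. For centered Gaussian $g$ with covariance $\preceq I$,
$$\Pr(g\notin\mathcal K)=\mathrm{negl},\qquad \mathbb E e^{\operatorname{dist}(g,\mathcal K)^2/8}\le1+\mathrm{negl}. \tag{6}$$
The first statement is Anderson's inequality. Gaussian concentration about the median gives $\mathbb Ee^{\operatorname{dist}(g,\mathcal K)^2/4}\le2$, and Cauchy–Schwarz then gives the second.

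### A.2 | Computing with readings

A procedure with input $v$ and access to a reading *simulates* a kernel $v\mapsto P_v$ if there is a large set $\mathcal K$ such that, for every fixed $\alpha$ and uniformly in $v$,
$$\mathfrak D_\alpha(\text{output law}\,\|\,P_v)\le C_\alpha\operatorname{dist}(v,\mathcal K)^2+\mathrm{negl}. \tag{7}$$
The kernel and the set may depend on $\Delta$, but the procedure may not.

A *multiplier of level $\lambda$* for a symmetric operator $E$ with $\|E\|\le\lambda$ is a simulator of $v\mapsto\mathcal N(Ev,\lambda^2I)$. By topping up, levels can be raised, levels add under sums of operators, and $AEA^\top$ has level $\|A\|^2\lambda$ for known $A$.

**Lemma 1.** *(Composition) Suppose a procedure with input $v$ makes at most $L$ calls to simulators, using independent readings. In the ideal process, each call is replaced by the kernel that it simulates. Suppose the ideal inputs are $A_iv+g_i$, where $A_i$ is deterministic, $\|A_i\|\le1/L$, and $g_i$ is centered Gaussian with covariance $\preceq L^{-2}I$. Then the procedure simulates the ideal process.*

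*Proof.* Let $r_i$ be the conditional likelihood ratio of the $i$th call, and let $\mathcal K_i$ be its large set. Take expectations under the ideal law, and put $h_i=\mathbb E(r_i^{2\alpha}\mid\text{past})$. Since $\prod_i(r_i^{2\alpha}/h_i)$ has mean one, Cauchy–Schwarz gives
$$\mathbb E\prod_ir_i^\alpha\le\Big(\mathbb E\prod_ih_i\Big)^{1/2}.$$
The set $\mathcal K=\bigcap_iA_i^{-1}(\mathcal K_i/2)$ is large by (6), and
$$\operatorname{dist}(A_iv+g_i,\mathcal K_i)\le L^{-1}\{\operatorname{dist}(v,\mathcal K)+\operatorname{dist}(Lg_i,\mathcal K_i)\}.$$
By (7) and Hölder's inequality,
$$\mathbb E\prod_ih_i\le e^{C_\alpha\operatorname{dist}(v,\mathcal K)^2+\mathrm{negl}}\max_i\mathbb E e^{C_\alpha\operatorname{dist}(Lg_i,\mathcal K_i)^2/L}.$$
Since $L\to\infty$, (6) completes the proof. ∎

**Lemma 2.** *(Linear operators) Let $E(\cdot)$ be a known linear map from $\mathbb S$ to symmetric operators. Suppose $\|E(D)\|_F^2\le\nu|D|^2$ and $\|\mathbb E E(G)^2\|\le\nu$. A reading of strength $t$ gives a multiplier for $E(\Delta)$ of any known level $\lambda\ge\max\{\|E(\Delta)\|,\sqrt{L\nu/t}\}$.*

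*Proof.* Define $\Gamma_vD=E(D)v$ and $\mathcal K=\{v:\|\Gamma_v\|^2\le t\lambda^2\}$. For standard Gaussian $v$, both $\mathbb E\Gamma_v\Gamma_v^*$ and $\mathbb E\Gamma_v^*\Gamma_v$ have norm at most $\nu$. A $d_1\times d_2$ Gaussian matrix series with these bounds has norm above $s$ with probability at most $(d_1+d_2)e^{-s^2/(2\nu)}$ (Tropp, 2012, Theorem 1.5). Thus $\mathcal K$ is large.

Project $v$ onto $\mathcal K$, obtaining $\bar v$. Compute $E(T)\bar v$ and top up its noise. The result has law $\mathcal N(E(\Delta)\bar v,\lambda^2I)$, which satisfies (7). ∎

In particular, let a known $A$ satisfy $\|A\|\le C$, and let $t\le n$. By (3), right multiplication of matrices with at most $n$ rows by $A\Delta A^\top$ has a multiplier of level
$$\Lambda\sqrt{n/t}. \tag{8}$$

**Lemma 3.** *(Power series) Let $E$ have a multiplier of level $\lambda$, and put $F=E/(L^3\lambda)$. Let $\phi,\psi$ be real power series whose coefficients have absolute sum at most $1/2$. Then $L$ calls simulate*
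$$v\mapsto\mathcal N\big(\phi(F)v,\ I+\psi(F)\big).$$

*Proof.* The binomial series defines
$$g(z)=\Big\{1+\psi(z)-L^{-2}\sum_{j=0}^{L-1}z^{2j}\Big\}^{1/2},$$
whose coefficients $g_j$ have absolute sum at most 2. Calling the multiplier at $y/L^2$ and dividing by $L\lambda$ ideally returns $Fy+w/L$, with fresh standard Gaussian $w$.

Draw a standard Gaussian $\xi$. Set $y_L=\phi_Lv+g_L\xi$ and
$$y_j=\phi_jv+g_j\xi+Fy_{j+1}+w_j/L,\qquad j=L-1,\dots,0.$$
In the ideal process, $y_j$ is a contraction of $v$ plus a centered Gaussian with covariance $\preceq5I$. Thus Lemma 1 applies.

Write $\phi_{\le L},g_{\le L}$ for the truncated series. The ideal $y_0$ is Gaussian, with mean $\phi_{\le L}(F)v$ and covariance $g_{\le L}(F)^2+L^{-2}\sum_{j<L}F^{2j}$. Since $\|F\|\le1/2$, these differ from their targets by at most $2^{-L}\|v\|$ and $C2^{-L}$. Intersect the large set with a large ball of radius polynomial in $np$, and apply (5). ∎

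The level in (8) exceeds one. The next lemma shows that second-order terms can be obtained at a much smaller level, which is why a weak catalyst suffices.

**Lemma 4.** *(Second-order terms) Let $M$ be known and symmetric, with $\|M\|\le C$. Let $H=M\Delta M$ act by right multiplication on matrices with at most $n$ rows. Let $\chi$ be a fixed real analytic function near zero with $\chi(0)=\chi'(0)=0$. For $n^{3/4}\le t\le n$, a reading of strength $t$ gives a multiplier for $\chi(H)$ of level $\Lambda nt^{-3/2}$.*

*Proof.* Split the reading into $L^3$ readings of strength $\sigma^{-2}=t/L^3$. Then $\|H\|\le\Lambda\sigma$. We first use $L+2$ of them to build a multiplier for $H^2$ of level $\Lambda\sqrt n\,\sigma^2$.

*Step 1: two multiplications.* The sets
$$\mathcal K_0=\{Y:\|YM\|_{\max}\le\sqrt L\},\qquad \mathcal K=\mathcal K_0\cap\{Y:\|YHM\|_{\max}\le\sqrt L\|H\|\}$$
are large. Project the input $Y$ onto $\mathcal K_0$, obtaining $\bar Y$, and put $X=\bar YM$. One reading gives
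$$U=XT_1M=\bar YH+\sigma XGM.$$
By (3), the map $S:D\mapsto XDM$ has norm at most $\Lambda\sqrt n$. By (2), the set $\mathcal K_X=\{D\in\mathbb S:\|XDM^2\|_{\max}\le\sqrt kL\}$ is large, uniformly in $X$.

Let $\bar U$ be the projection of $U$ onto $\{U':\|U'M\|_{\max}\le\Lambda\sigma\}$. Here $\Lambda$ is chosen so that this set contains $\mathcal KH+\sigma S\mathcal K_X$. Then
$$\|U-\bar U\|\le2\|H\|\operatorname{dist}(Y,\mathcal K)+\sigma\|S\|\operatorname{dist}(G,\mathcal K_X). \tag{9}$$

With a second reading, compute $\bar UMT_2M$. By (3), its noise can be topped up to give $\bar UH+\lambda W$, with $W$ standard Gaussian and $\lambda=\Lambda\sqrt n\,\sigma^2$. Enlarge $\Lambda$ so that $\lambda\ge L\|H\|(\|H\|+\sigma\|S\|)$.

Given $G$, the divergence from $\mathcal N(UH,\lambda^2I)$ is at most $C_\alpha\|H\|^2\|U-\bar U\|^2/\lambda^2$. Exponentiate and integrate over $G$, using (9) and (6). Then replace $\bar Y$ by $Y$ in the mean, using (5). This proves the bound (7) relative to
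$$\mathcal N\big(YH^2,\ \lambda^2I+\sigma^2J(\Delta)J(\Delta)^*\big),\qquad J(D)D'=XD'M^2DM. \tag{10}$$

*Step 2: removing the unknown covariance.* The map $J(\cdot)$ is known and linear. Let $G'$ be an independent copy of $G$. By (3),
$$\|J(D)\|_F^2=\mathbb E\|XGM^2DM\|_F^2\le\Lambda n|D|^2,$$
$$\mathbb E\|J(G')D\|_F^2\le Ck\|XD\|_F^2\le\Lambda n|D|^2.$$
For any matrix $Z$ of the same size as $Y$, (2) and (3) give
$$\mathbb E|J(G')^*Z|^2=\mathbb E\langle Z,XGM^2G'M\rangle^2\le C\sum_{(a,b)\in\mathcal G}\mathbb E\|XGM^2e_a\|^2\,\|ZMe_b\|^2\le\Lambda n\|Z\|_F^2.$$
Also $\|J(\Delta)\|\le\|S\|\|H\|\le\Lambda\sqrt n\,\sigma$. Lemma 2 therefore gives a multiplier of level $\lambda'=\Lambda\sqrt n\,\sigma$ for
$$\begin{pmatrix}0&J(\Delta)\\J(\Delta)^*&0\end{pmatrix}.$$

Apply Lemma 3 with $v=0$ and $\psi(z)=-z^2/2$. Keep the first block and multiply it by $\sqrt2\sigma L^3\lambda'$. Up to negligible divergence, uniformly in $X$, this is centered Gaussian noise with covariance
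$$2(\sigma L^3\lambda')^2I-\sigma^2J(\Delta)J(\Delta)^*.$$
Adding it cancels the unknown covariance in (10). We obtain a multiplier for $H^2$ of level $\lambda_2=\Lambda\sqrt n/t$.

*Step 3: general $\chi$.* Write $\chi(z)=\chi_0(z^2)+z\chi_1(z^2)$, where $\chi_0(0)=\chi_1(0)=0$. Put $\varrho=L^3\lambda_2=o(1)$. For a suitable $C$, the series $\phi_i(z)=\chi_i(\varrho z)/(C\varrho)$ satisfy the hypothesis of Lemma 3. Taking $\phi=\phi_0$ and $\psi=0$ gives a multiplier for $\chi_0(H^2)$ of level $C\varrho$.

For the odd part, use the multiplier for $H$ of level $\lambda_1=\Lambda\sqrt{n/t}$ from (8). Calling it at $v/L$ and rescaling ideally gives $y=Hv/(L\lambda_1)+w$. Apply Lemma 3 to $y/L$, with $\phi=\phi_1$ and $\psi=-\phi_1^2/L^2$. The ideal output is
$$\frac{\chi_1(H^2)Hv}{C\varrho L^2\lambda_1}+\text{standard Gaussian noise}.$$
Lemma 1 applies, so the odd part has level $C\varrho L^2\lambda_1\le\Lambda nt^{-3/2}$. Add the two parts. ∎

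### A.3 | From incomplete data to a reading

Put $t_1=n^{19/20}$.

**Proposition 1.** *Take a fresh batch of $\lfloor fn_r\rfloor$ subjects from each group, where $L^{-2}\le f\le1$. There is a procedure mapping the batch and an element $T\in\mathbb S$ into $\mathbb S$, and a modification of it that may depend on $\Delta$, such that:*

*(i) uniformly over all $T$, the two agree with overwhelming probability;*

*(ii) if $T$ is an independent reading of strength $t_1$, the modified output has negligible $\mathfrak D_2$ divergence from a reading of strength $(1-5\delta)fN_0/2$.*

*Proof.* Let $\tau=n^{-1/10}$ and $j_*=\lceil u_*/\tau\rceil$, where $u_*$ is a large constant. For one group, with $o=o(r)$, let $X_0$ be its data matrix. Generate
$$X_j=X_{j-1}+\sqrt\tau Z_j,\qquad 1\le j\le j_*,$$
with independent standard Gaussian $Z_j$. Put $u=j\tau$, $B=(\Sigma_{oo}+uI)^{-1}$ and $B_0=((\Sigma_0)_{oo}+uI)^{-1}$. Gaussian conditioning gives
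$$Z_j=\sqrt\tau X_jB+\Xi_j. \tag{11}$$
Here $\Xi_j$ has independent $\mathcal N(0,I-\tau B)$ rows and is independent of $X_j,\dots,X_{j_*}$.

*Correcting one regression.* Let $\Pi_o$ be the coordinate projection onto $o$, and put $M=(\Theta_0+\Pi_o/u)^{-1/2}$ and $H=M\Delta M$. Woodbury's identity gives $B=u^{-1}I-u^{-2}\{M(I+H)^{-1}M\}_{oo}$. Separating the term linear in $\Delta$,
$$B=B_0+A\Delta A^\top+Q,$$
where
$$A=B_0(\Sigma_0)_{o\cdot},\qquad Q=-u^{-2}\{MH^2(I+H)^{-1}M\}_{oo}.$$
Both $A$ and $M$ have bounded norm.

Split $T$ equally among all groups, steps and calls. Each call receives strength at least $n^{17/20}/\Lambda$. By Lemma 4, $Q$ has a multiplier of level
$$\Lambda\tau^{-2}n^{-11/40}=\Lambda n^{-3/40}.$$
By (8), $\tau(B-B_0)$ then has a multiplier of level $\Lambda n^{-1/40}$.

Call the first multiplier at $X_j/C$, with $C$ large enough that this input has covariance $\preceq I$. Rescale and top up to obtain $\sqrt\tau X_jQ$ plus noise of covariance $\delta I$. Subtract this and $\sqrt\tau X_jB_0$ from (11).

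Next apply Lemma 3 to the second multiplier, with $v=0$ and linear $\psi$, to draw rows of covariance $\delta I+\tau(B-B_0)$. Add these rows, together with rows of known covariance $\tau B_0$. The ideal result is
$$\sqrt\tau X_jA\Delta A^\top+\sqrt{1+2\delta}\,W_j, \tag{12}$$
with $W_j$ standard Gaussian.

Let $\mathcal F_j$ be generated by $X_j,\dots,X_{j_*}$ for all groups, together with all readings and randomness used to correct steps above $j$. Whenever each input $X_j/C$ lies in its large set, the conditional law of the result given $\mathcal F_j$ has negligible divergence from (12).

*Information.* Stack (12) over the groups, and write its mean as $\Gamma_j\Delta$. Define the known quadratic form
$$\mathcal I_j(D)=\tau\sum_r\lfloor fn_r\rfloor\operatorname{tr}(B_0^2S_rB_0S_r),\qquad S_r=(\Sigma_0D\Sigma_0)_{o(r)o(r)},$$
where $B_0$ depends on $r$ and $j$. Condition 1 gives $\mathcal I_j(D)\ge c\tau fn|D|^2$. Moreover $\mathbb E\|\Gamma_jD\|^2=(1+o(1))\mathcal I_j(D)$. Thus (4) gives $\Gamma_j^*\Gamma_j\succeq(1-\delta)\mathcal I_j$ with overwhelming probability.

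On that event, compute the least squares estimate from (12) and top it up. Call the result $\hat\Delta_j$, and set it to zero otherwise. Its target law is
$$\mathcal N\Big(\Delta,\ \frac{1+2\delta}{1-\delta}\,\mathcal I_j^{-1}\Big). \tag{13}$$

Define the modification by drawing $\hat\Delta_j$ independently from (13) whenever the information bound fails or an input $X_j/C$ leaves its large set. These events are $\mathcal F_j$-measurable, have negligible probability, and do not involve $T$. This proves (i).

Under (ii), the conditional law of the modified $\hat\Delta_j$ given $\mathcal F_j$ always has negligible divergence from (13). The estimates with larger indices are $\mathcal F_j$-measurable. By convexity and iterated conditioning, the joint law has negligible divergence from the product of the laws (13).

Finally, $dB_0/du=-B_0^2$ gives
$$\int_0^\infty\operatorname{tr}(B_0^2S_rB_0S_r)\,du=\tfrac12\big\|(\Sigma_0)_{oo}^{-1/2}S_r(\Sigma_0)_{oo}^{-1/2}\big\|_F^2.$$
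The spectra are bounded away from zero and infinity. For large $u_*$, the Riemann sums therefore satisfy
$$\sum_j\mathcal I_j(D)\ge(1-\delta)^2fN_0|D|^2/2.$$
Take the average of the $\hat\Delta_j$ weighted by $\mathcal I_j$, and top it up. Since $(1-\delta)^3/(1+2\delta)\ge1-5\delta$, this proves (ii). ∎

**Removing the catalyst.** Take $f=L^{-2}$, $t=(1-5\delta)fN_0/2$ and $\mu=\mathcal N(\Delta,t^{-1}I)$. Then $t_1/t\to0$. Let $\mathsf K$ be the kernel that adds noise with law $\gamma=\mathcal N(0,(t_1^{-1}-t^{-1})I)$ and then applies the modified procedure with a fresh batch. By (ii), $\mathfrak D_2(\mu\mathsf K\|\mu)$ is negligible.

Relative entropy with respect to the standard Gaussian contracts by $e^{-2s}$ in time $s$ under the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5). After rescaling, this says that for every law $\nu$,
$$\mathrm{KL}(\nu*\gamma\,\|\,\mu*\gamma)\le(t_1/t)\,\mathrm{KL}(\nu\|\mu).$$
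Apply the entropy inequality $\mathbb E_Ph\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^h$ with $P=\nu\mathsf K$, $Q=\mu\mathsf K$ and $h=\log(dQ/d\mu)$. Together with data processing, it yields
$$
\mathrm{KL}(\nu\mathsf K\|\mu)\le2\,\mathrm{KL}(\nu\mathsf K\|\mu\mathsf K)+\mathfrak D_2(\mu\mathsf K\|\mu)\le\tfrac12\mathrm{KL}(\nu\|\mu)+\mathrm{negl}.
$$
This holds for every $\nu$, however far it is from $\mu$.

Start from $\nu_0=\mathcal N(0,t^{-1}I)$. Its relative entropy $t|\Delta|^2/2$ is polynomial in $np$, so $\mathrm{KL}(\nu_0\mathsf K^L\|\mu)$ is negligible. By Pinsker's inequality and (i), the unmodified iteration ends within negligible total variation distance of $\mu$. It uses at most a fraction $1/L$ of the data.

Weaken the result to strength $t_1$ and apply Proposition 1 with $f=1-2\delta$. Up to negligible total variation error, we obtain a reading of strength $(1-7\delta)N_0/2$.

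### A.4 | Proof of Theorem 1

It suffices to produce $m=\lfloor(1-\varepsilon/2)N_0\rfloor$ rows and discard any surplus. Put $M=\Sigma_0^{1/2}$ and $H=M\Delta M$, so that $\Sigma=M(I+H)^{-1}M$. Fix a large integer $b$, and set
$$\tau=\frac1{b+1},\qquad a=\frac{b+1}{b(b-1)}.$$
Consider the ideal recursion of $m\times p$ matrices
$$Y_1=\sqrt\tau W_0,\qquad Y_{j+1}=Y_j-aY_jH+\sqrt\tau W_j,\quad 1\le j<b,$$
with independent standard Gaussian $W_j$. The rows of $Y_j$ have covariance $j\tau(I+o(1))$ in operator norm. By (4), with overwhelming probability,
$$\|Y_jMDM\|_F^2\le(1+\delta)mj\tau|D|^2\quad\text{for all }D\in\mathbb S.$$

When this holds, a reading $T_j$ of strength $(1+\delta)mja^2$ implements step $j$ exactly. We compute $Y_j-aY_jMT_jM$ and top up its noise to $\tau I$. The total strength used is
$$(1+\delta)\,\frac m2\,\frac{(b+1)^2}{b(b-1)}.$$
For small $\delta$ and large $b$, strength at least $cn$ remains.

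The rows of $Y_b$ have covariance $h(H)$, where $h(z)=\tau\sum_{j=0}^{b-1}(1-az)^{2j}$. Since $h(0)=1-\tau$ and $h'(0)=-1$,
$$(1+z)^{-1}-h(z)=\tau\{1+\chi(z)\}$$
for a fixed analytic $\chi$ with $\chi(0)=\chi'(0)=0$.

Split the remaining strength among $L$ calls. Lemma 4 gives a multiplier for $\chi(H)$ of level $\Lambda/\sqrt n$. Lemma 3, with $v=0$ and linear $\psi$, then draws $m$ rows of covariance $I+\chi(H)$ with negligible error.

Multiply these rows by $\sqrt\tau$, add them to $Y_b$, and multiply on the right by $M$. Up to negligible error, the resulting rows are independent $\mathcal N(0,\Sigma)$ vectors. Averaging over the pilot finishes the proof. ∎

### A.5 | Proof of Theorem 2

Write $N=N(\Theta)$. Let $D$ attain (1) with denominator one, and put $\Theta'=\Theta+N^{-1/2}D$. The covariance changes by $-N^{-1/2}\Sigma D\Sigma+O(n^{-1})$ in Frobenius norm.

The Hellinger affinity of $\mathcal N(0,I)$ and $\mathcal N(0,I+F)$ is
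$$\frac{\det(I+F)^{1/4}}{\det(I+F/2)^{1/2}}=\exp\{-(1+O(\|F\|))\|F\|_F^2/16\}.$$
Hence the affinity of the two data laws tends to $e^{-1/16}$. The affinity of the two target laws is at most $e^{-(1+\varepsilon)/16}+o(1)$.

A conversion cannot increase Hellinger distance. By the triangle inequality, one of its two output laws stays at a Hellinger distance from its target that is bounded below in terms of $\varepsilon$. The same then holds in total variation. ∎

### A.6 | Proof of Theorem 3

**The prior.** Choose a multiple $q\le p_{\min}/2$ of $K$ such that $\omega=\rho^2q\to\infty$ and $\omega n\rho^2\to0$. Then $n=o(q)$ and $\rho^2\log q\to0$. By discarding output rows, we may assume $m=O(n)$.

In each modality, designate $q/K$ variables as roots and $q/K$ others as leaves. All variables except the leaves are independent standard normal. Each leaf $j$ independently chooses a uniform root $\pi_j$ and a uniform sign $s_j$, and
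$$x_j=s_j\rho x_{\pi_j}+\sqrt{1-\rho^2}\,\xi_j,$$
with independent standard normal $\xi_j$.

The root degrees $d_l$ satisfy $\mathbb E\sum_ld_l^2\le2q$, and $\max_ld_l\le\log q$ with probability tending to one. Our class consists of the models with this degree bound. They satisfy (a), because $\|\Theta-I\|\le C(\rho\sqrt{\log q}+\rho^2\log q)$.

**The posterior.** Whenever a leaf is observed and its root is not, replace the leaf's entry by an independent standard normal. This removes only sibling correlations of size $\rho^2$. Within the class, the relative entropy between the two data laws is at most $Cn\rho^4\sum_ld_l^2$, whose mean tends to zero. We may therefore use the altered law.

Under this law, the pairs $(\pi_j,s_j)$ are independent given the data. Let $X_j$ denote the observed part of column $j$. By Mehler's formula, the likelihood ratio of $X_j$ against standard normal noise, given the roots and $(\pi_j,s_j)=(l,s)$, is
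$$\ell_{jl}(s)=\sum_\alpha(s\rho)^{|\alpha|}h_\alpha(X_j)h_\alpha(X_l).$$
Here $h_\alpha$ are orthonormal Hermite products over the rows that observe both variables. There are at most $n^d$ indices of degree $d$.

Let $Z_j$ be the average of $\ell_{jl}(s)$ over $(l,s)$. Let $P_0$ make all observed entries independent standard normal. Orthogonality gives
$$\sum_j\mathbb E_0(Z_j-1)^2\le2(n\rho^2)^2\to0.$$
The leaves are independent given the roots, so this sum bounds the relative entropy of the marginal data law from $P_0$. Events depending only on the data may thus be evaluated under $P_0$. Also $\max_j|Z_j-1|=o_P(1)$.

Let $X_{\rm leaf}$ and $X_{\rm root}$ be the zero-filled $n\times q$ data matrices, and put $W=X_{\rm leaf}^\top X_{\rm root}$. Then
$$\mathbb E(s_je_{\pi_j}\mid\text{data})=\frac{\rho W_j+D_j}{qZ_j}. \tag{14}$$
Here $W_j$ is row $j$ of $W$, and $D_{jl}$ collects the terms of odd degree at least three in $\ell_{jl}(1)$.

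**The remainder.** Put $C_j=\mathbb E_0(D_jD_j^\top\mid\text{roots})$, which depends on $j$ only through its modality. By Mehler's formula, its diagonal entries are at most
$$(1-\rho^4)^{-n/2}\exp\big(\rho^2\max_l\|X_l\|^2\big)=O_P(1).$$
By orthogonality, its off-diagonal part has expected squared Frobenius norm at most $2q^2(n\rho^4)^3\to0$. Hence $\max_j\|C_j\|=O_P(1)$.

Let $\Upsilon=\sup_{\|w\|\le1}\sum_j|D_j^\top w|$. Given the roots, the $D_j$ are independent. Symmetrization and the Rademacher contraction inequality (Ledoux & Talagrand, 1991) give
$$\mathbb E_0(\Upsilon\mid\text{roots})\le q\max_j\|C_j\|^{1/2}+4\Big(\sum_j\operatorname{tr}C_j\Big)^{1/2}=O_P(q). \tag{15}$$

**A test.** Let $U,V$ be the $m\times q$ leaf and root blocks of a proposed sample. Set to zero each column whose squared norm exceeds $Am$, where $A$ is a large constant. Denote the resulting columns by $u_j,v_l$, and define
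$$S=\sum_js_ju_j^\top v_{\pi_j},\qquad \mathcal A=\{\|U\|^2,\|V\|^2\le(1+\gamma)q\},$$
where $\gamma>0$ is a small constant.

For a real sample, $\Pr(\mathcal A)\to1$ because $m=o(q)$ and $\|\Sigma\|\to1$. The truncation map is odd, and its linear Hermite coefficient is at least $1-3/A$. Its higher Hermite terms contribute nonnegatively to the mean of $S$. Thus
$$\mathbb E(S\mid\pi,s)\ge(1-3/A)^2\rho qm.$$
Different stars are independent, so the conditional variance is at most $A^2m^2\sum_ld_l^2$. Its mean is $o((\rho qm)^2)$.

Now consider the output of a conversion, and condition on it and on the data. The variance of $S$ is at most $A^2m^2q=o((\rho qm)^2)$. By (14), its mean is
$$\frac1q\sum_jZ_j^{-1}u_j^\top V(\rho W_j+D_j).$$
For standard Gaussian $g$, we have $\|VD_j\|=\sqrt{\pi/2}\,\mathbb E_g|g^\top VD_j|$. Hence $\sum_j\|VD_j\|\le\sqrt{\pi/2}\,\|V\|_F\Upsilon$. By (15), the $D_j$ contribute $O_P(m\sqrt q)=o_P(\rho qm)$.

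On $\mathcal A$, the remaining term is at most $(1+\gamma+o_P(1))\rho\sum_{i\le m}\sigma_i(W)$, where $\sigma_i$ denotes the $i$th largest singular value. Horn's inequality gives
$$\sum_{i\le m}\sigma_i(W)\le\sum_{i\le m}\sigma_i(X_{\rm leaf})\,\sigma_i(X_{\rm root}).$$

Since $n=o(q)$, each of the two row Gram matrices is within $o_P(q)$ of its diagonal mean in operator norm. A complete row contributes $q$ to that diagonal, and any other row at most $q(1-1/K)$. Therefore
$$\sum_{i\le m}\sigma_i(W)\le q\{m-(m-n_0)/K+o_P(m)\}\le qm\{1-c_1+o_P(1)\},$$
where $c_1=\varepsilon/\{K(1+\varepsilon)\}$.

For large $A$ and small $\gamma$, the event $\mathcal A\cap\{S\ge(1-c_1/2)\rho qm\}$ thus has probability tending to one for real samples and to zero for converted samples, averaged over the prior. The average error tends to one, and so does the maximum over the class. ∎

### A.7 | Proof of Corollary 1

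(a) The joint precision matrix has predictor block $\Theta+\beta\beta^\top/\sigma_e^2$ and response edges $-\beta/\sigma_e^2$. The pilot identifies the active predictors outside the candidate set, and hence the stated clique. Outside this clique, the predictor block equals $\Theta$, so the pilot also recovers the remaining edges. The enlarged graph has degree $O(k)$. Condition 3 was used only to recover the graph, so the proofs apply unchanged.

(b) Generate predictors by Theorem 1, and draw responses from the GLM at $\hat\beta$. For exactly Gaussian predictors and fixed $\hat\beta$, the bounded variance function gives relative entropy at most $Cm\|\hat\beta-\beta\|^2$. Pinsker's inequality and bounded convergence complete the proof. ∎
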